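# The Limits of Robust Classification for Wide Data

Claude

*Autonomous unpublished manuscript*

**When features far outnumber samples, two classes can be told apart long before their means can be estimated. Supervised dimensionality reduction relies on this fact. We determine how much of it survives when part of the training sample is corrupted. For two spherical Gaussian classes we find, up to constants, the smallest separation at which accurate classification is possible, for every dimension, sample size and number of outliers. With a fixed fraction of adversarial outliers, the required sample size is exponential in the clean one, until it is large enough to estimate the means outright. When the dimension exceeds the square of the sample size, the transition is sharp and we compute its exact location. Every method that projects to a fixed number of dimensions has an error floor that persists far beyond this transition. A nonlinear classifier, deconvolved voting, attains the optimal rate in time linear in the dimension.**

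A classifier does not need to know the class means. Suppose the classes are $N(\pm\mu,I_p)$ and we have $n\le p$ training samples. Estimating $\mu$ requires $|\mu|^2\gg p/n$. Projecting onto the difference of the sample means classifies well as soon as $|\mu|^2\gg\sqrt{p/n}$. For brain images with $p\approx10^8$ and $n\approx10^2$, these requirements differ by a factor of a thousand.

Vogelstein et al. [1] built Linear Optimal Low-rank projection (LOL) for such data by appending the mean difference to the leading principal components. Because biomedical samples contain outliers, they also proposed a robust version that uses medians, and supported it by simulation. Whether a robust projection can keep the advantage of wide data was left unanalyzed.

Three lines of work bear on the question. First, algorithmic robust statistics estimates means and learns halfspaces despite adversarial outliers [2, 3]. Its guarantees become informative at sample sizes that permit estimation. Second, high-dimension, low-sample-size asymptotics describe particular classifiers [4], recently including the support vector machine with a fixed number of outliers [5]. They do not say what the best classifier can do. Third, robust mean testing works below the estimation threshold [6], but it asks whether a signal is present and not how to label a new point. None of these gives the limits of robust classification for wide data. We give them here.

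### Learning from a Corrupted Sample

We use the centered two-class model in which [1] poses its projection problem, with identity covariance. Write $\alpha=|\mu|$, so the Chernoff information between the classes is $\alpha^2/2$. An adversary sees $\mu$ and the training sample, and replaces $k=\varepsilon n$ of the points. The learner then classifies a fresh, clean point. This is the strong contamination model of [2]. Throughout,
$$\ell=\log(e+\varepsilon^2n).$$

### The Geometric Intuition

Multiply each training point by its label, so that clean points have mean $\mu$. When $p\gg n$ these points are nearly orthogonal, and a weak signal $\mu$ lies almost entirely outside their span. The adversary can therefore tilt its own points toward $-\mu$ without disturbing the inner products within the sample. The corrupted sample looks clean, and the presence of a signal may be obvious, yet the sample mean is useless.

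The test point offers a way out. Its normalized inner product with a clean training point is roughly $N(\pm s,1)$, where $s=\alpha^2/\sqrt p$ and the sign is the label. The adversary controls the *means* of $k$ such inner products. It does not control their noise, which comes from the test point. Once correlated outliers have been filtered out, this noise can be deconvolved up to frequency about $\sqrt\ell$. The sign can then be read when $s\gtrsim n^{-1/2}+\varepsilon/\sqrt\ell$. Doing so requires keeping many inner products separate, which a low-dimensional projection does not do.

### When Can Wide Data Be Classified Robustly?

> **Main Theoretical Result.** *Up to constant factors, accurate classification is possible if and only if*
> $$\alpha^2\ \gtrsim\ 1+\sqrt{\frac pn}+\varepsilon\,\min\Big\{\frac pn,\ \sqrt{\frac p\ell}\Big\}.$$
> *If $\varepsilon\in(0,1/2)$ is fixed and $p\gg n^2/\log n$, the minimax error drops from $1/2$ to $0$ at*
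> $$\alpha^2=\arcsin\Big(\frac{\varepsilon}{1-\varepsilon}\Big)\sqrt{\frac p{\log n}}.$$

The formal statements are Theorems 1 and 2 in Appendix C. For fixed $\varepsilon$ and $1\ll\alpha^2\ll\sqrt p$, clean data require $n_0\asymp p/\alpha^4$ samples. Corrupted data require, in order of magnitude,
$$\min\{p/\alpha^2,\ e^{\Theta(n_0)}\}.$$
In particular, when $p\ge n^2$, as in every neuroimaging and genomics dataset in [1], *$n$ corrupted samples are worth about $\log n$ clean ones*.

### Low-Dimensional Projections Cannot Be Made Robust

Suppose a method learns a projection to $d$ dimensions and then applies any classifier. Theorem 3 shows that its worst-case error is at least $(\varepsilon/18)^d$, less an exponentially small term, whenever $\alpha^2\le c\,\varepsilon p/n$. This covers LOL, its robust version, PCA, and every linear classifier.

For fixed $d$ and $\varepsilon$, such a method cannot be consistent until $\alpha^2$ reaches the estimation scale $p/n$. An unrestricted classifier is consistent at scale $\sqrt{p/\log n}$, which is far smaller when $p\gg n^2$.

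These losses come from the adversary's access to the sample. A small fraction of outliers chosen without seeing it, as in the simulations of [1], does not change the clean rate, and a one-dimensional projection suffices (Theorem 4). If the midpoint of the classes is unknown, the adaptive adversary becomes stronger: $\varepsilon p/n$ is replaced by $\sqrt\varepsilon\,p/n$ (Theorem 5).

### Deconvolved Voting Is Computationally Efficient

The classifier of Appendix B uses the data only through inner products. Training takes $O(n^2p)$ operations and at most $n$ eigendecompositions of size $n$. Each test point takes $O(np)$ operations and a one-dimensional integral. The classifier does not need to know $\alpha$.

## Discussion

The closest earlier result is due to Canonne, Hopkins, Li, Liu and Narayanan [6], who separated adaptive from oblivious outliers in testing whether a Gaussian mean is zero. Our adversary does not hide the signal. It leaves the law of the training sample unchanged and alters only its relation to the test point. Blanc and Valiant [7] showed that adaptivity can be neutralized by subsampling, with an overhead that depends on the size of the domain. Theorems 1 and 4 give the order of the overhead for Gaussian classification.

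The scalar problem that appears in our analysis is that of estimating an empirical null [8, 9]. Its rate $\varepsilon/\sqrt\ell$ is due to Kotekal and Gao [9], and the use of deconvolved characteristic functions comes from that literature. We obtain the arcsine constant from a classical interpolation formula for band-limited functions [10]. Our two filters adapt those of [2] and [11], and the determinant weighting in Theorem 3 follows [12]. The new ingredients are the undetectable attack and the reductions, in both directions, between wide classification and the scalar problem.

The lower bounds hold in any larger model, including the LDA model with unknown covariance. The matching upper bounds use spherical noise. Sharp rates for a general unknown covariance, and exact constants when $p\lesssim n^2/\log n$, remain open. We report no experiments.

## A. Theoretical Background

### A.1 The robust classification problem

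The test point is $x=y\mu+\xi$, with $y$ uniform on $\{\pm1\}$ and $\xi\sim N(0,I_p)$. After multiplication by their labels, the clean training points are $\mu+\xi_i$. The labels are independent of these products, and our lower bounds do not alter them, so we discard them. Let $\Xi$ be the matrix with rows $\xi_i$, and let $\bar x=\mu+\bar\xi$ be the clean sample mean.

An *adversary* is a randomized map from $\mu$ and the clean sample to a sample $x_1,\dots,x_n$ that differs in at most $k$ places. Let $X$ have rows $x_i$. Fix a set $\mathcal G$ of $n-k$ unaltered indices, called *good*, and call the others *bad*. A classifier knows $n,p,k$ and may use private randomness. For $\delta\in(0,1/2)$, define
$$R(\alpha)=\inf_g\ \sup_{|\mu|\ge\alpha}\ \sup_{\text{adversary}}\mathbb P[g(X,x)\ne y],\qquad \Delta=\inf\{\alpha^2:R(\alpha)\le\delta\}.$$
We assume $\varepsilon=k/n\le\varepsilon_0<1/2$. Constants $c,C$ may depend on $\delta$, $\varepsilon_0$ and previously fixed constants, but never on $n,p,k,\mu$. In upper bounds, $\alpha$ denotes $|\mu|$.

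### A.2 Standard facts

Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

* **(F1)** An $a\times b$ standard Gaussian matrix $Z$ satisfies $\|Z\|\le\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. Also $\|ZZ^\top-bI\|\le C(\sqrt{ab}+a)$ with probability at least $1-2e^{-a}$ [13].
* **(F2)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
* **(F3)** For densities $Q,Q'$, the Hellinger bound gives $\mathrm{TV}(Q^{\otimes n},Q'^{\otimes n})^2\le n\int (Q-Q')^2/(Q+Q')$. For $\sigma,\sigma'\ge1$, Pinsker's inequality gives $\mathrm{TV}(N(0,\sigma^2I_p),N(0,\sigma'^2I_p))\le\sqrt p\,|\sigma^2-\sigma'^2|$.

## B. Formal Definition of Deconvolved Voting

### B.1 Filtering

Put $\lambda=C_0(p+n)$, with $C_0$ so large that the event
$$\mathcal A=\{\|\Xi\|^2\le\lambda,\ |\langle\bar\xi,\mu\rangle|\le C_0\alpha\}$$
has probability at least $1-\delta/4$, and probability tending to one as $n\to\infty$.

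Start with weights $w_i=1$ and repeat the following, for a constant $K$.

1. Compute the weighted mean $m$ and the scatter matrix $\sum_iw_i(x_i-m)(x_i-m)^\top$. Stop if its norm is at most $K\lambda$.
2. Let $v$ be its top unit eigenvector and $b$ a median of all $n$ numbers $\langle v,x_i\rangle$. Put $\tau_i=(\langle v,x_i\rangle-b)^2$.
3. Multiply each positive $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$.

Each round sets a weight to zero, so there are at most $n$ rounds.

**Lemma 1.** *Given $\eta\in(0,1/2]$, there is $K$ such that, on $\mathcal A$,*
$$W:=\sum_{i\in\mathcal G}w_i\ge n-(1+\eta)k,\qquad |m-\bar x|\le C\sqrt{\varepsilon(1+p/n)}.$$

*Proof.* At least $(1/2-\varepsilon_0)n$ good projections lie on each side of $b$, counting ties. Hence $(b-\langle v,\mu\rangle)^2\le\lambda/((1/2-\varepsilon_0)n)$, and $\sum_{\mathcal G}\tau_i\le C_1\lambda$ with $C_1=C_1(\varepsilon_0)$. Meanwhile $\sum_iw_i\tau_i>K\lambda$, because the weighted mean minimizes the weighted sum of squares. Good points therefore account for at most a fraction $C_1/K$ of the weight removed in each round. Bad points can lose at most $k$ in total, so $K=C_1(1+1/\eta)$ gives the first claim. In particular $W\ge n/4$.

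Let $m_{\mathcal G}$ be the weighted mean of the good points. Since $W(m_{\mathcal G}-m)=-\sum_{i\notin\mathcal G}w_i(x_i-m)$, we have $|m_{\mathcal G}-m|\le\sqrt{kK\lambda}/W$. Also $m_{\mathcal G}-\bar x=\Xi^\top h$, where $h_i=w_i1_{\mathcal G}(i)/W-1/n$. Finally $|h|^2\le1/W-1/n\le Ck/n^2$. ∎

**Lemma 2.** *On $\mathcal A$, $|m-\mu|\le C\sqrt{1+p/n}$. If also $\alpha^2\ge C(1+\varepsilon p/n)$, the rule $\operatorname{sign}\langle m,x\rangle$ has conditional error at most $\Phi(-c\alpha^2/\sqrt{\alpha^2+p/n})$.*

*Proof.* The first claim follows from Lemma 1 and $|\bar\xi|^2\le\lambda/n$. The conditional error is $\Phi(-\langle m,\mu\rangle/|m|)$, and Lemma 1 gives
$$\langle m,\mu\rangle\ge\alpha^2-C_0\alpha-C\alpha\sqrt{\varepsilon(1+p/n)}\ge\alpha^2/2.\qquad∎$$

### B.2 Deconvolution

Put $r_i=\max(|x_i|,\sqrt p)$, $\sigma_i=|x_i|/r_i\le1$ and $v_i=\langle x_i,\mu\rangle/r_i$. Define
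$$\hat\psi(t)=\frac1n\sum_jw_j\exp\Big(\frac{t^2\sigma_j^2}2+\mathrm i\,t\,\frac{\langle x_j,x\rangle}{r_j}\Big).$$
Let $s=\alpha^2/\sqrt{p+\alpha^2}$, and write $s(1+e_i)$ for the value of $v_i$ computed from the $i$th *clean* point.

**Lemma 3.** *(i) Given $X$ and $y$, the mean of $\hat\psi(t)$ is $\frac1n\sum_jw_je^{\mathrm i tyv_j}$. If $\|\sum_jw_jx_jx_j^\top\|\le Cp$, its standard deviation is at most $C'te^{t^2/2}/\sqrt n$ for $t>0$.*

*(ii) If $\alpha\ge1$, then $\mathbb E|e_i|\le C/\alpha$.*

*Proof.* (i) The mean follows from $\langle x_j,x\rangle/r_j\sim N(yv_j,\sigma_j^2)$. The gradients in $x$ of the real and imaginary parts have the form $\frac1n\sum_jw_jc_jx_j$ with $|c_j|\le te^{t^2/2}/\sqrt p$. Their norms are at most $\frac1n\sqrt{Cp}\,(\sum_jc_j^2)^{1/2}$. Apply (F2).

(ii) Let $z=\langle\xi_i,\mu\rangle/\alpha$, so that $1+e_i=(1+z/\alpha)\sqrt{p+\alpha^2}/r_i$. The variable $D=|\mu+\xi_i|^2/(p+\alpha^2)-1$ satisfies $\mathbb ED^2\le4/\alpha^2$ and $|r_i^2/(p+\alpha^2)-1|\le|D|$. Thus $|e_i|\le C(|z|/\alpha+|D|)$ when $|D|\le1/2$.

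Always $|e_i|\le C(1+|z|/\alpha)$: use $r_i\ge\sqrt p$ if $\alpha^2\le p$, and $|v_i|\le\alpha$ otherwise. Since $\mathbb P[|D|>1/2]\le16/\alpha^2$, Cauchy–Schwarz finishes the proof. ∎

### B.3 The classifier

Fix a large constant $A$ and a small constant $\gamma\le1/2$, and put $T=\sqrt{\gamma\ell}$. After filtering:

* **Linear branch.** If $p<n^2/\ell$ or $|m|^2>A(1+p/n)$, output $\operatorname{sign}\langle m,x\rangle$.
* **Voting branch.** Otherwise output the sign of
$$V=\frac2\pi\int_0^T\Big(1-\frac tT\Big)\operatorname{Im}\hat\psi(t)\,\frac{dt}t .$$

In the voting branch $p\ge n/2$, so $\|\sum_jw_jx_jx_j^\top\|\le K\lambda+n|m|^2\le Cp$. Lemma 3(i) therefore applies.

## C. Theorems and Proofs of Main Result

### C.1 An undetectable attack

Give $\mu$ the prior $N(0,\rho I_p)$. Let $\theta\in\mathbb R^n$ be an independent random vector, and let
$$\mathcal E=\{\#\{i:\theta_i\ne1\}\le k,\ \ \rho|\theta|^2\le1\}.$$
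Put $\tilde\theta=\theta$ on $\mathcal E$ and $\tilde\theta=\mathbf 1$ otherwise. Write $\Omega=(I+\rho\mathbf 1\mathbf 1^\top)^{-1}$ and $M=\rho X^\top\Omega$.

**Lemma 4.** *There is an adversary for which $X$ has the law of the clean sample, $X$ is independent of $(\theta,y)$, and*
$$x\mid X,\theta,y\ \sim\ N(yM\tilde\theta,\ \sigma^2I_p),\qquad\sigma^2=1+\rho-\rho^2\tilde\theta^\top\Omega\tilde\theta\in[1,1+\rho].$$

*Proof.* Consider the law under which the $p$ coordinates of $(\mu,x_1,\dots,x_n)$ are independent centered Gaussian vectors with covariance
$$\begin{pmatrix}\rho&\rho\tilde\theta^\top\\ \rho\tilde\theta&I+\rho\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
For $\tilde\theta=\mathbf 1$ this is the clean law. On $\mathcal E$ the matrix is positive semidefinite, since its Schur complement is at least $\rho-\rho^2|\theta|^2\ge0$.

Under this law, $\mu$ and the points with $\tilde\theta_i=1$ have their clean joint distribution. The adversary keeps those points and draws the others from their conditional distribution. The lower right block does not depend on $\theta$, which gives the claims about $X$. Gaussian conditioning gives the law of $\mu$ given $X$ and $\theta$, and hence that of $x$. ∎

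The matrix $\Omega^{1/2}X$ is standard Gaussian and $\|M\|\le\rho\|\Omega^{1/2}X\|$, so (F1) controls $\|M\|$. In the lower bounds, $s$ denotes a chosen bound on $\|M\|$.

**Lemma 5.** *Let $s\theta_1,\dots,s\theta_n$ be independent with law $\nu$. Put $Q=\nu*\phi$ and $\chi=\int\frac{(Q(u)-Q(-u))^2}{Q(u)+Q(-u)}\,du$. Then*
$$R(\alpha)\ge\tfrac12-\sqrt{n\chi}-\mathbb P[\mathcal E^c]-\mathbb P[\|M\|>s]-\rho\sqrt p-\mathbb P[|\mu|<\alpha].$$

*Proof.* The last term pays for the use of the prior. Replace $\tilde\theta$ by $\theta$ and $\sigma^2$ by $1+\rho$. By (F3), this changes the joint law in total variation by at most
$$\mathbb P[\mathcal E^c]+\sqrt p\,\rho^2\,\mathbb E[|\theta|^21_{\mathcal E}]\le\mathbb P[\mathcal E^c]+\rho\sqrt p.$$
Condition on an $X$ with $\|M\|\le s$. Then $x$ can be generated from $u\sim N(ys\theta,I_n)$ by adding independent $N(0,(1+\rho)I-MM^\top/s^2)$ noise to $Mu/s$. The law of $u$ is $Q^{\otimes n}$ or its reflection, according to $y$. Apply (F3). ∎

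### C.2 A nearly symmetric mixture

Write $\operatorname{sinc}u=\sin u/u$.

**Lemma 6.** *Let $T\ge1$, $h\in(0,1]$, $b\in(1,3]$ and $s>0$, with $\vartheta=(1+h)sT<\pi/2$. Put $\kappa=e^{(b-1)s^2/2}/\operatorname{sinc}^2(hsT/2)$. There is a positive measure $\Pi$ with*
$$\Pi(\mathbb R)\le\kappa\sin\vartheta,\qquad\int v^2\,d\Pi\le\frac{4\kappa\sin\vartheta}{h^2T^2},$$
*such that $q=(\delta_s+\Pi)*\phi$ satisfies*
$$|q(u)-q(-u)|\le Cs\,e^{-T^2/(2b)}\,e^{-(1-1/b)u^2/2}.$$
*Both $C$ and $\kappa$ are bounded by absolute constants.*

*Proof.* Put $T'=(1+h)T$. Extend $\sin st$ from $[-T',T']$ to a $4T'$-periodic function $H$ by reflecting at $\pm T'$. Then $H(t)=\sum_{j\ge1\text{ odd}}a_j\sin\omega_jt$, where
$$\omega_j=\frac{j\pi}{2T'}>s,\qquad a_j=\frac2{T'}\int_0^{T'}\sin st\,\sin\omega_jt\,dt=\frac{2s\cos\vartheta\,\sin(j\pi/2)}{T'(\omega_j^2-s^2)}.$$
Evaluating the series at $T'$ gives $\sum_j|a_j|=\sin\vartheta$.

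The triangular density on $[-hT,hT]$ has Fourier transform $J(\omega)=\operatorname{sinc}^2(hT\omega/2)$. Convolving $H$ with it gives
$$\sum_ja_jJ(\omega_j)\sin\omega_jt=J(s)\sin st\qquad(|t|\le T).$$
Let $\Pi_0$ put mass $|a_j|J(\omega_j)/J(s)$ at $-\operatorname{sign}(a_j)\,\omega_j$. Then $g(t)=\int\sin tv\,d(\delta_s+\Pi_0)(v)$ vanishes on $[-T,T]$. Elsewhere $|g(t)|\le s|t|+\Pi_0(\mathbb R)\le Cs|t|$.

Set $d\Pi=e^{-(b-1)(v^2-s^2)/2}d\Pi_0$. The two moment bounds follow from $J\le1$ and $\omega^2J(\omega)\le4/(hT)^2$. Completing the square gives
$$q(u)=\frac{e^{(b-1)s^2/2}}{\sqrt{2\pi}}\,e^{-(1-1/b)u^2/2}\int e^{-b(v-u/b)^2/2}\,d(\delta_s+\Pi_0)(v).$$
For $Z\sim N(0,b)$ we have $e^{-bw^2/2}=\mathbb E\cos wZ$. The integrals at $u$ and $-u$ therefore differ by $2\mathbb E[\sin(uZ/b)g(Z)]$. Its absolute value is at most $Cs\,\mathbb E[|Z|1_{|Z|>T}]\le Cse^{-T^2/(2b)}$. ∎

### C.3 The minimax separation

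**Theorem 1.** *Fix $\delta,\varepsilon_0\in(0,1/2)$. For all $n,p\ge1$ and $0\le k\le\varepsilon_0n$,*
$$\Delta\asymp1+\sqrt{p/n}+\varepsilon\min\{p/n,\sqrt{p/\ell}\}.$$
*Deconvolved voting attains the upper bound.*

*Proof of the upper bound.* Choose $\eta$ with $1-(1+\eta)\varepsilon_0-\eta\ge1/2$. Suppose $\alpha^2$ is at least $B$ times the right side, where $B$ is chosen last. By Lemma 3(ii) and Markov's inequality, with probability at least $1-\delta/2$ both $\mathcal A$ holds and $\frac1n\sum_i|e_i|\le C/\alpha$. Condition on such a sample. It suffices to bound the conditional error by $\delta/2$.

If $p<n^2/\ell$, the minimum equals $p/n$ and Lemma 2 applies. If $|m|^2>A(1+p/n)$ with $A$ large, the first part of Lemma 2 gives $\alpha^2\ge A(1+p/n)/4$, and its second part applies. This settles the linear branch.

For the voting branch, define
$$F(a)=\frac2\pi\int_0^1(1-t)\sin at\,\frac{dt}t,\qquad\text{so that}\qquad F'(a)=\frac2\pi\,\frac{1-\cos a}{a^2}.$$
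The function $F$ is odd and increasing, $F(\infty)=1$, and $F(a)\ge c\min(a,1)$ for $a>0$. Moreover $|F(a(1+e))-F(a)|\le CF(a)|e|$ for all $a>0$ and real $e$. For $a\le1$ this follows from $F'\le1$. For $a>1$ it follows from $F'(u)\le C/u^2$ if $|e|\le1/2$, and from $|F|\le1$ otherwise.

By Lemmas 1 and 3, for large $B$,
$$y\,\mathbb EV=\frac1n\sum_iw_iF(Tv_i)\ge\Big(1-(1+\eta)\varepsilon-\frac C\alpha\Big)F(Ts)-\varepsilon\ge\tfrac12F(Ts)-\varepsilon .$$
Here $s\ge\min(\alpha^2/\sqrt p,\alpha)/\sqrt2\ge c\sqrt B\,(n^{-1/2}+\varepsilon/\sqrt\ell)$. Thus $Ts\ge c\sqrt{\gamma B}\,\varepsilon$.

Fix $\varepsilon'\in(\varepsilon_0,1/2)$. The properties of $F$ give $F(Ts)\ge\varepsilon/\varepsilon'$ for all $\varepsilon\le\varepsilon_0$ once $\gamma B$ is large. Then $y\,\mathbb EV\ge c\min(Ts,1)$. By Lemma 3(i), $V$ has standard deviation at most $CTe^{T^2/2}/\sqrt n$. Chebyshev's inequality bounds the error by
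$$C\,\frac{T^2e^{T^2}}n+C\,\frac{e^{T^2}}{ns^2}.$$
Since $e^{T^2}\le\sqrt{e+\varepsilon^2n}$, the first term is at most $C\gamma$. Since $ns^2\ge cB(1+\varepsilon^2n/\ell)\ge cB\sqrt{e+\varepsilon^2n}$, the second is at most $C/B$. Choose $\gamma$ small and then $B$ large. ∎

*Proof of the lower bound.* The Bayes error is $\Phi(-\alpha)$, so $\Delta\ge c$. For the other terms take $\alpha^2=\rho p/2$, so that $\mathbb P[|\mu|<\alpha]\le8/p$.

The term $\sqrt{p/n}$ matters only when $p$ is large. Use Lemma 4 with $\theta=\mathbf 1$ and $\rho=c_0/\sqrt{np}$. Then $\mathbb E|M\mathbf 1|^2\le\rho^2np=c_0^2$, so $R(\alpha)\ge1/2-c_0-8/p>\delta$ for small $c_0$.

The last term matters only when it exceeds a large multiple of the first two. In that case $p\ge n$, and $\varepsilon^2n$, $k$ and $p$ are large. Put
$$\rho=c_0\varepsilon\min\{1/n,\ 1/\sqrt{p\ell}\},\qquad s=3\rho\sqrt p,\qquad T=c_1\varepsilon/s .$$
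Apply Lemma 6 with $h=1$ and $b=3$. Fix the absolute constant $c_1$ so that $\Pi(\mathbb R)\le\varepsilon/2$. For small $c_0$, we have $T\ge c_1\sqrt\ell/(3c_0)\ge3\sqrt\ell$. Let $\nu$ be $\delta_s+\Pi$, normalized. Then
$$\mathbb P[\theta_i\ne1]\le\varepsilon/2,\qquad\mathbb E\theta_i^2\le1+C/(sT)\le C/\varepsilon.\tag{1}$$
Chebyshev's and Markov's inequalities give $\mathbb P[\mathcal E^c]\le2/k+Cc_0$. Also $\mathbb P[\|M\|>s]\le e^{-p/2}$ and $\rho\sqrt p\le c_0$. Finally $q(u)+q(-u)\ge c\phi(u)$, so
$$n\chi\le Cns^2e^{-T^2/3}\le C\varepsilon^2n\,e^{-3\ell}/T^2\le Cc_0^2.\tag{2}$$
Lemma 5 gives $R(\alpha)>\delta$. ∎

### C.4 The sharp threshold

**Theorem 2.** *Let $n\to\infty$, $k/n\to\varepsilon\in(0,1/2)$ and $p\log n/n^2\to\infty$. Put $a_*=\arcsin(\varepsilon/(1-\varepsilon))$ and $\alpha^2=a\sqrt{p/\log n}$, with $a>0$ fixed. Then $R(\alpha)\to1/2$ if $a<a_*$, and $R(\alpha)\to0$ if $a>a_*$.*

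*Proof.* Suppose $a<a_*$. For small fixed $\eta>0$, take
$$\rho=(1+\eta)\alpha^2/p,\quad s=(1+\eta)\rho\sqrt p,\quad T=(1+\eta)\sqrt{\log n},\quad h=\eta,\quad b=1+\eta .$$
In Lemma 6, $\vartheta=(1+\eta)^4a$ and $s\to0$. Hence $\limsup\Pi(\mathbb R)<\varepsilon/(1-\varepsilon)$ if $\eta$ is small enough. Let $\nu$ be the normalization of
$$\delta_s+\Pi+T^{-2}N(0,1/\eta).$$
Then $\limsup\mathbb P[\theta_i\ne1]<\varepsilon$. Also $\mathbb E\theta_i^2=O(1)$ and $\rho n\to0$, so $\mathbb P[\mathcal E^c]\to0$.

The added Gaussian is symmetric, and it ensures $Q(u)\ge cT^{-2}e^{-(1-1/b)u^2/2}$. Therefore $\chi\le Cs^2T^2e^{-T^2/b}=O(n^{-1-\eta})$. The remaining terms in Lemma 5 vanish because $p/n\to\infty$ and $\rho\sqrt p\to0$. Random guessing gives $R\le1/2$.

Now suppose $a>a_*$. Choose $a_*<a_1<a_2<a$ with $a_1<\pi/2$, and $\eta$ with $(1-\varepsilon)\sin a_1>\varepsilon+2\eta$. Filter with this $\eta$. If $|m|^2>A(1+p/n)$, use the linear rule, whose error tends to zero by Lemma 2.

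Otherwise, put $T=(a_2/a)\sqrt{\log n}$ and $t_j=T(2a_1/\pi)^j$ for $j\ge0$. Call a real number $z$ *feasible* if
$$|\hat\psi(t_j)-(1-\varepsilon)e^{\mathrm it_jz}|\le\varepsilon+2\eta\quad\text{for all }j.$$
Output $+1$ exactly when some $z\ge a_1/T$ is feasible.

On $\mathcal A$, this branch occurs only if $|\mu|^2\le Cp/n$. Thus $s=|\mu|^2/\sqrt{p+|\mu|^2}$ satisfies $Ts\ge a_1$ for large $n$. By Lemma 3(ii), $Ts\cdot\frac1n\sum_i|e_i|=O_{\mathbb P}(T/\sqrt n)$. By Lemma 3(i), the standard deviations of the $\hat\psi(t_j)$ sum to $O(Te^{T^2/2}/\sqrt n)=o(1)$. Together with Lemma 1, these bounds show that $ys$ is feasible with probability tending to one, uniformly in $\mu$ and the adversary.

The output is then correct if $y=1$. If $y=-1$ and some $z\ge a_1/T$ were also feasible, some $j$ would have $t_j(z+s)/2\in[a_1,\pi/2]$. This would give
$$2(1-\varepsilon)\sin a_1\le(1-\varepsilon)|e^{\mathrm it_jz}-e^{-\mathrm it_js}|\le2(\varepsilon+2\eta),$$
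a contradiction. ∎

### C.5 Projection based classifiers

A *$d$-dimensional method* uses $X$ and private randomness to choose a matrix $P\in\mathbb R^{d\times p}$ and a function $g$, and outputs $g(Px)$.

**Theorem 3.** *There are absolute constants $c,C$ such that, if $k\ge1$ and $\alpha^2\le c\,\varepsilon p/n$, every $d$-dimensional method has worst-case error over $|\mu|\ge\alpha$ at least*
$$(\varepsilon/18)^d-Ce^{-c\min(k,p)}.$$

*Proof.* Put $\epsilon=\varepsilon/2$. Take independent $\beta_i\sim\mathrm{Bernoulli}(\epsilon)$ and $\zeta_i\sim N(0,1)$, and let $\theta_i=1+\beta_i(\zeta_i-1)/\epsilon$. Use Lemma 4 with $\rho=c_0\varepsilon/n$. For a small absolute $c_0$, binomial and chi-squared tail bounds give $\mathbb P[\mathcal E^c]\le2e^{-ck}$ and $\mathbb P[|\mu|^2<\rho p/2]\le e^{-cp}$.

Condition on $X$ and the private randomness. We may assume that $P$ has at most $d$ rows and that they are orthonormal. Since $1\le\sigma^2\le2$, the conditional density of $Px$ is at least $2^{-d/2}$ times that of $N(yPM\tilde\theta,I)$. The error under the prior is therefore at least $2^{-d/2}(e_0-\mathbb P[\mathcal E^c])$, where $e_0$ is any lower bound on the error of recovering $y$ from $(yPM\theta,\beta)$.

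If $PM=0$, that error is $1/2$. Otherwise, by a change of coordinates on its range, we may take $PM$ to have columns $m_i\in\mathbb R^r$, with $r\le d$ and $\sum_im_im_i^\top=I$. Given $\beta$, we have $\epsilon PM\theta\sim N(z,S)$, where
$$z=\sum_i(\epsilon-\beta_i)m_i,\qquad S=\sum_i\beta_im_im_i^\top\preceq I.$$
When $S$ is invertible, the best conditional error is $\Phi(-\sqrt{z^\top S^{-1}z})$.

Both $\det S$ and $\operatorname{adj}S$ are affine in each $\beta_i$. Hence $\mathbb E\det S=\epsilon^r$ and $\mathbb E\operatorname{adj}S=\epsilon^{r-1}I$. By the Sherman–Morrison formula and continuity, $(\operatorname{adj}S)m_i$ does not depend on $\beta_i$. The cross terms below therefore vanish:
$$\mathbb E[z^\top(\operatorname{adj}S)z]=\epsilon(1-\epsilon)\,\epsilon^{r-1}\sum_i|m_i|^2\le r\epsilon^r .$$
Reweight the law of $\beta$ by $\det S/\epsilon^r$, a density bounded by $\epsilon^{-r}$. Since $\operatorname{adj}S\succeq0$, the reweighted mean of $z^\top S^{-1}z$ is at most $r$. The function $\Phi(-\sqrt{\cdot})$ is convex and decreasing, so the error is at least
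$$\epsilon^r\Phi(-\sqrt r)\ge(\epsilon\,\Phi(-1))^d=:e_0 .$$
Finally, $\Phi(-1)/(2\sqrt2)>1/18$. ∎

## D. Extensions to Other Models

Both extensions use a second filtering step.

**Lemma 7.** *Let $w\ge0$, and let $H\ne0$ be a symmetric matrix supported on the indices where $w_i>0$. Let $v$ be a unit eigenvector whose eigenvalue has modulus $\|H\|$. Subtract from $w$ the largest multiple of $(v_i^2)$ that keeps it nonnegative. If the good principal block of $H$ has norm at most $\|H\|/2$, at least $1/16$ of the removed weight is bad.*

*Proof.* Split $v=v_g+v_b$ into good and bad parts. Then $v^\top Hv=v_g^\top Hv_g+v_b^\top H(v+v_g)$. Hence $1\le1/2+2|v_b|$. ∎

### D.1 Oblivious outliers

An adversary is *oblivious* if it chooses the replaced indices and their new values knowing $\mu$ but not the clean sample.

**Theorem 4.** *There are absolute constants $\varepsilon_1,c,C$ and a polynomial-time linear classifier with the following property. If the adversary is oblivious, $\varepsilon\le\varepsilon_1$ and $\alpha^2\ge C(1+\sqrt{p/n})$, then with probability at least $1-Ce^{-n}$ its conditional error is at most $\Phi(-c\alpha^2/\sqrt{\alpha^2+p/n})$.*

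*Proof.* In this proof, "bad" means actually replaced. Let $H(w)=D(XX^\top-pI)D$ with $D=\operatorname{diag}(\sqrt{w_i})$. Starting from $w=\mathbf 1$, iterate the step of Lemma 7 until $H(w)=0$. Among the iterates with $\sum_iw_i\ge n-16k$, choose one minimizing $\|H(w)\|$. Classify by the sign of $\langle m,x\rangle$, where now $m=\sum_iw_ix_i$.

By (F1), with the stated probability the following hold:

* $|\Xi\mu|\le C\alpha\sqrt n$.
* The clean version of $XX^\top-pI$ has norm at most $\Lambda=Cn\alpha^2$.
* $|\Xi z|\le C\sqrt n\,|z|$ for all $z$ in the span of the outliers. This is where we use obliviousness.

While $\|H(w)\|>2\Lambda$, Lemma 7 limits the total removed weight to $16k$. So the chosen iterate has $\|H(w)\|\le2\Lambda$.

Split $m=m_g+m_b$ into good and bad parts. The good weights $w_g$ have total $W\ge n-17k$, and $\langle m_g,\mu\rangle\ge W\alpha^2-Cn\alpha\ge n\alpha^2/2$. The bound on $H(w)$ gives
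$$|m|^2\le n(2\Lambda+p),\qquad|m_b|^2\le k(2\Lambda+p),\qquad|\langle m_b,m_g\rangle|\le2\Lambda\sqrt{kn}.$$
Since $m_g=W\mu+\Xi^\top w_g$,
$$W|\langle m_b,\mu\rangle|\le2\Lambda\sqrt{kn}+Cn|m_b|\le C\sqrt\varepsilon\,n^2\alpha^2.$$
For small $\varepsilon_1$ we conclude that $\langle m,\mu\rangle\ge n\alpha^2/4$. Dividing by $|m|$ proves the claim. ∎

### D.2 Arbitrary class means

Let the classes be $N(\mu_0\pm\mu,I_p)$ with $\mu_0$ unknown. We observe $n$ pairs, each containing one point from each class. The adaptive adversary replaces at most $k$ pairs. Define $\Delta'$ like $\Delta$, with an additional supremum over $\mu_0$.

**Theorem 5.** *Fix $\delta\in(0,1/4)$. For all $n,p\ge1$ and $0\le k\le n/100$,*
$$\Delta'\asymp1+\sqrt{p/n}+\min\{\sqrt\varepsilon\,p/n,\ \varepsilon\sqrt{p/\ell}\}.$$
*The upper bound is attained in polynomial time.*

Let $x_i$ and $x_i'$ be the difference and sum of the $i$th pair, divided by $\sqrt2$. Their clean values are $\sqrt2\mu+\xi_i$ and $\sqrt2\mu_0+\xi_i'$, with independent standard noises.

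*Proof of the upper bound.* Filter the two samples as in Appendix B. This gives means $m,m'$, and weights $w$ for the differences.

The linear rule is now $\operatorname{sign}\langle m,x-m'/\sqrt2\rangle$. By Lemma 1 and the independence of the two clean means, with probability as close to one as required,
$$|\langle m,m'-\sqrt2\mu_0\rangle|\le C\big(n^{-1/2}+\sqrt{\varepsilon(1+p/n)}\big)\big(\alpha+\sqrt{1+p/n}\big).$$
This is a small fraction of $\alpha^2$ once $\alpha^2\ge C(1+\sqrt{p/n}+\sqrt\varepsilon\,p/n)$, and then the proof of Lemma 2 applies. Use this rule if $p\le n$, if the first term of the minimum is no larger than the second, or if $|m|^2>A(1+p/n)$.

In the remaining case, $\alpha^2\le Cp/n$ and the matrix of clean differences has norm at most $C\sqrt p$. We construct a better center. Put $Y_{ij}=\langle x_i,x_j'\rangle/\sqrt p$ and $\beta_i=\sqrt2\langle x_i,\mu_0\rangle/\sqrt p$. On good rows and columns, $Y=\beta\mathbf 1^\top+Z$. Independence and (F1) give $\|Z\|\le L=C\sqrt n$ with the required probability.

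For row weights $u$ and column weights $u'$, both starting at $\mathbf 1$, let
$$\hat\beta=Yu'\Big/\sum_ju_j',\qquad Y^\circ_{ij}=\sqrt{u_iu_j'}\,(Y_{ij}-\hat\beta_i).$$
Apply the step of Lemma 7 to $\left(\begin{smallmatrix}0&Y^\circ\\Y^{\circ\top}&0\end{smallmatrix}\right)$ until $\|Y^\circ\|\le8L$.

Let $f_i=\sqrt{u_i}(\hat\beta_i-\beta_i)$ for good $i$, and let $W'$ be the good column weight. Split the identity $Y^\circ\sqrt{u'}=0$ into good and bad columns. As long as $W'\ge n/2$, this gives
$$|f|\sqrt{W'}\le L+\sqrt{2\varepsilon}\,\|Y^\circ\|.$$
The good block of $Y^\circ$ has norm at most $L+|f|\sqrt{W'}$, which is at most $\|Y^\circ\|/2$ before stopping. By induction, at most $32k$ weight is removed and $W'\ge n/2$ throughout. At the end, $|f|\le C$.

Now vote with weights $\min(w_i,u_i)$, after subtracting $\sum_ju_j'x_j'/(\sqrt2\sum_ju_j')$ from the test point. The good weight is at least $n-34k\ge0.66n$. Since $F'\le1$, the error in the center changes the good points' contribution to $\mathbb EV$ by at most $T|f|/\sqrt n$. This is within a constant of the standard deviation bound used in Theorem 1. The signal $s$ changes by a constant factor, and the rest of that proof applies. ∎

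*Proof of the lower bound.* The first two terms follow from the case $\mu_0=0$, $k=0$. As before, assume the last term dominates, so that $p\ge n$ and $k$ is large. Put
$$\rho=c_0\min\{\sqrt\varepsilon/n,\ \varepsilon/\sqrt{p\ell}\},\qquad s=3\sqrt2\,\rho\sqrt p,\qquad T=c_1\varepsilon/s .$$
Choose $\theta$ as in Theorem 1. Bounds (1) and (2) still hold.

Use independent priors $\mu\sim N(0,\rho I)$ and $\mu_0\sim N(0,I/(2n))$. The residual $z=\mu_0-\mathbb E[\mu_0\mid x_1',\dots,x_n']$ has law $N(0,I/(4n))$ and is independent of the sums.

The adversary keeps all the sums and draws a uniform sign $\zeta$. As in Lemma 4, it resamples those $\xi_i$ with $\theta_i\ne1$. It does so in such a way that, in each coordinate, $(\xi_i)_i$ still has covariance $I$ and is independent of $\mu$, but has covariance $\sqrt2\rho\zeta(\theta-\mathbf 1)$ with $z$. This is possible when at most $k$ entries of $\theta$ differ from one and
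$$2\rho^2|\theta-\mathbf 1|^2\le1/(4n).$$
By (1), these conditions fail with probability at most $2/k+Cc_0^2$. In that case the adversary does nothing.

The training data again have their clean law. Condition on $\zeta=y$, an event of probability $1/2$ that is independent of $y$. The centered test point $y\mu+z+\xi$ then has covariance $\sqrt2\rho y\theta$ with $(x_i)_i$ in each coordinate.

The proof of Lemma 5 now applies with $\Omega=(I+2\rho\mathbf 1\mathbf 1^\top)^{-1}$ and $M=\sqrt2\rho X^\top\Omega$. Replacing the conditional variance by $1+\rho+1/(4n)$ costs at most $2\sqrt p\,\rho^2\mathbb E|\theta|^2\le Cc_0^2$. By (2), the conditional error can be made arbitrarily close to $1/2$. The overall error therefore exceeds $\delta$ at $\alpha^2=\rho p/2$. ∎
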